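# Nash equilibria of generalized games in normed spaces with solid constraints only on a feedback set

Claude

*Autonomous unpublished manuscript*

**Abstract** We study generalized games on closed convex subsets of normed spaces, with continuous quasiconcave utilities, lower semicontinuous constraints with nonempty closed convex values, a closed feasible set, and a coercivity condition given by compact convex test sets. The existence theorem of Cubiotti and Yao also requires every constraint to be Hausdorff lower semicontinuous, with values that have interior points and meet a finite-dimensional test set. We show that weaker forms of these requirements are needed only for a set of players meeting every cycle of the dependence graph of the constraints, provided that the other players have complete strategy sets. The test sets may be infinite-dimensional if the constraints of those other players satisfy an $F_\sigma$ condition. Examples show that neither the cycle condition nor the latter proviso can be omitted. Both questions raised by Cubiotti and Yao are answered.

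**Keywords** Generalized game · Nash equilibria · Lower semicontinuity · Feedback set · Continuous selections

## 1 Introduction

Consider a set of players $I=\{1,\dots,N\}$. Player $i$ has a nonempty strategy set $X_i$ in a real normed space $E_i$, a utility function $p_i:X\to\mathbb R$ and a constraint multifunction $F_i:X_{-i}\to2^{X_i}$, where $X:=\prod_jX_j$ and $X_{-i}:=\prod_{j\ne i}X_j$. These data form a *generalized game*. Its feasible set and its sets of preferred strategies are
$$\Delta:=\{x\in X:x_i\in F_i(x_{-i})\text{ for all }i\},\qquad P_i(x):=\{y\in X_i:p_i(x_{-i},y)>p_i(x)\}.$$
A *generalized Nash equilibrium* is a point $x\in\Delta$ such that $F_i(x_{-i})\cap P_i(x)=\emptyset$ for every $i$.

In finite dimension, Cubiotti [7] showed that closedness of $\Delta$ can replace the customary upper semicontinuity of the constraints. Cubiotti and Yao [8, Theorem 1.1] carried this over to closed convex sets in normed spaces, for continuous utilities that are concave in the player's own variable. They assume that every $F_i$ is Hausdorff lower semicontinuous, and that its values are closed and convex, have nonempty interior in $\operatorname{aff}X_i$, and meet a fixed finite-dimensional compact set $K_i^{(1)}$. They also assume that at each feasible point outside a given compact set, some player $i$ has a better admissible strategy in $K_i^{(1)}$. They ask two questions [8, Sect. 4(c)]. Does ordinary lower semicontinuity suffice? May the sets $K_i^{(1)}$ be infinite-dimensional?

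Later work has gone in other directions. Cotrina, Hantoute and Svensson [6] treat unbounded finite-dimensional problems under a different coercivity condition. Castellani and Giuli use refined selection theorems to handle constraints with nonclosed values on compact sets [4], and countably many players [5]. Bongarti and Hintermüller [2] replace lower semicontinuity by graph convexity, together with weak upper semicontinuity. Our theorem does not contain these results. For noncompact infinite-dimensional strategy sets without upper semicontinuity, the closest result we know is still [8].

We show that the regularity needed of a constraint is governed by its position in the game. The *dependence graph* has vertex set $I$, and has an arc $j\to i$ when a change of $x_j$ alone can change $F_i(x_{-i})$. The utilities play no part in this definition. A *feedback set* is a set of players that meets every directed cycle of this graph, including those of length two. Any $N-1$ players form a feedback set, and so does the empty set if the graph is acyclic.

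Put $V_i:=\operatorname{span}(X_i-X_i)$ and $B_i(r):=\{v\in V_i:\|v\|<r\}$. We call $F_i$ *solid* if for every $z\in X_{-i}$ there are a neighborhood $U$ of $z$, a number $r>0$ and a polytope $Q\subseteq E_i$ such that
$$B_i(r)\subseteq F_i(u)-Q\quad\text{for all }u\in U.\tag{1}$$
This is a locally uniform version of the compactly epi-Lipschitzian property of convex sets [3]. The constraints in [8] are solid, and so are all lower semicontinuous constraints with nonempty values when $X_i$ is finite-dimensional (Proposition 2.1).

**Theorem 1.1** *Let $R\subseteq I$ be a feedback set of a generalized game. Let $K_i\subseteq X_i$ $(i\in I)$ be compact convex sets and let $D\subseteq X$ be compact, empty sets being allowed. Assume that, for every $i\in I$:*

(i) *$X_i$ is closed and convex;*

(ii) *$p_i$ is continuous, and quasiconcave in $x_i$;*

(iii) *$F_i$ is lower semicontinuous with nonempty closed convex values;*

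(iv) *if $i\in R$, then $F_i$ is solid and all its values meet $K_i$;*

(v) *if $i\notin R$, then $X_i$ is complete.*

*Assume also that:*

(vi) *$\Delta$ is closed;*

(vii) *for every $x\in\Delta\setminus D$ there is $i\in I$ with $F_i(x_{-i})\cap K_i\cap P_i(x)\ne\emptyset$;*

(viii) *at least one of the following holds:*

- (α) *every $K_i$ is finite-dimensional;*
- (β) *for every $i\notin R$, the set $\Gamma_i:=\{(z,y)\in X_{-i}\times K_i:y\in F_i(z)\}$ is a countable union of closed sets.*

*Then the set of generalized Nash equilibria is nonempty and compact.*

The theorem of [8] follows by taking $R=I$ and $K_i=\operatorname{co}K_i^{(1)}$. (A compactly closed subset of a metric space is closed.) For $R=I$ condition (β) is void, so the second question of [8] has an affirmative answer.

The main new point is the case $R\neq I$. Under (α), a player outside $R$ with a complete strategy set needs no Hausdorff lower semicontinuity, no interior points, and no compact set meeting all values of the constraint. For instance, in a two-person game in Banach spaces these conditions can be removed for either one of the players. They cannot be removed for all players: the first question of [8] has a negative answer, already for three players.

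Sect. 2 collects the tools and Sect. 3 proves the theorem. Sect. 4 contains the three-player example, and shows that neither the feedback condition nor (viii) can be omitted.

## 2 Preliminaries

Products carry the maximum norm, and an empty product is a single point. A set is *finite-dimensional* if it lies in a finite-dimensional subspace. A multifunction $\Phi$ is *lower semicontinuous* (l.s.c.) if $\{z:\Phi(z)\cap O\ne\emptyset\}$ is open for every open $O$. It is *Hausdorff l.s.c.* if, given $z$ and $r>0$, the set $\Phi(z)$ lies in the open $r$-neighborhood of $\Phi(u)$ for all $u$ near $z$. Taking closures or convex hulls of the values preserves lower semicontinuity. If $\Phi$ is l.s.c. and $\Pi$ has open graph, then $\{z:\Phi(z)\cap\Pi(z)\neq\emptyset\}$ is open.

We use Michael's theorem [11] in the following form. *An l.s.c. multifunction on a metric space, whose values are nonempty complete convex subsets of a normed space, has a continuous selection through any prescribed point of its graph.*

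The first proposition extends the fact quoted in [8, Proposition 2.1]. Its second part is Rådström's cancellation argument [13].

**Proposition 2.1** *Under* (i) *and* (iii)*, $F_i$ is solid in each of the following cases:*

(a) *$X_i$ is finite-dimensional;*

(b) *$F_i$ is Hausdorff l.s.c., and for each $z$ there is a polytope $Q_0\subseteq V_i$ such that $F_i(z)+Q_0$ has nonempty interior in $\operatorname{aff}X_i$.*

*Proof* (a) Fix $y\in F_i(z)$. For $u$ near $z$, the set $F_i(u)$ meets $y+B_i(1)$. Hence (1) holds with $r=1$ and any polytope containing $y+B_i(2)$.

(b) Let $y$ be an interior point of $F_i(z)+Q_0$, and put $Q:=y-Q_0$. Then $B_i(2r)\subseteq F_i(z)-Q$ for some $r>0$. For $u$ near $z$, the closed convex set $S:=F_i(u)-Q\subseteq V_i$ therefore satisfies $B_i(2r)\subseteq S+B_i(r)$. If some $v\in B_i(r)$ were outside $S$, a functional $\ell$ of norm one on $V_i$ would satisfy $\sup_S\ell<\ell(v)<r$. This would give $2r\le\sup_S\ell+r<2r$. □

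The choice $Q_0=\{0\}$ gives the constraints of [8]. Case (b) also allows values whose interior is nonempty only relative to a closed affine subspace of finite codimension in $\operatorname{aff}X_i$.

As in [8], we shall enlarge the test sets slightly. The next result does so without losing compactness.

**Proposition 2.2** *Assume* (i) *and* (iii)*. Let $F_i$ be solid and let $Z\subseteq X_{-i}$ be nonempty and compact. Then $Z$ has an open neighborhood $O$ with the following property. For every nonempty compact convex $K\subseteq X_i$ and every $\eta>0$, there are a compact convex set $C$ and an l.s.c. multifunction $G:O\to2^C$ with closed convex, possibly empty, values such that*
$$K\subseteq C\subseteq\{y\in X_i:d(y,K)\le\eta\},\qquad F_i(u)\cap K\subseteq G(u)\subseteq F_i(u)\quad(u\in O).$$
*If $K$ is finite-dimensional, so is $C$.*

*Proof* A finite covering of $Z$ gives an open set $O\supseteq Z$, a number $r>0$ and a polytope $Q$ such that (1) holds for all $u\in O$. Given $K$, replace $Q$ by the compact set $\operatorname{co}(Q\cup K)$. The compact convex sets $M_\theta:=(1-\theta)K+\theta Q$ then increase with $\theta\in[0,1]$. Choose $\theta_0\in\,]0,1[$ with $\theta_0\operatorname{diam}Q\le\eta$, and put
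$$C:=X_i\cap M_{\theta_0},\qquad G_0(u):=F_i(u)\cap\bigcup_{0\le\theta<\theta_0}M_\theta,\qquad G(u):=\overline{G_0(u)}.$$
Only the lower semicontinuity of $G_0$ needs proof.

Let $y\in F_i(u)\cap M_\theta$ with $\theta<\theta_0$, and let $u_n\to u$ in $O$. Choose $v_n\in F_i(u_n)$ with $v_n\to y$, and positive numbers $t_n\to0$ with $\|y-v_n\|<rt_n$. By (1), we have $(y-v_n)/t_n=v_n'-q_n$ with $v_n'\in F_i(u_n)$ and $q_n\in Q$. Thus
$$\frac{y+t_nq_n}{1+t_n}=\frac{v_n+t_nv_n'}{1+t_n}\in F_i(u_n)\cap M_{(\theta+t_n)/(1+t_n)}.$$
These points converge to $y$ and belong to $G_0(u_n)$ for large $n$. □

The last tool is a variant of the selection argument of Gale and Mas-Colell [10]; compare [4,7].

**Proposition 2.3** *Let $C=\prod_{i\in I}C_i$ be a product of nonempty compact convex subsets of normed spaces. Let $\Phi_i:C\to2^{C_i}$ be l.s.c. with nonempty closed convex values. Let $\Pi_i:C\to2^{C_i}$ have open graph and convex values, with $\xi_i\notin\Pi_i(\xi)$ for all $\xi$. If a closed set $S\subseteq C$ contains every fixed point of $\prod_i\Phi_i$, then some $\xi\in S$ satisfies $\Phi_i(\xi)\cap\Pi_i(\xi)=\emptyset$ for all $i$.*

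*Proof* Choose continuous selections $h_i$ of $\Phi_i$. By Schauder's theorem, $S\ne\emptyset$. Suppose that the conclusion fails. By Michael's theorem and compactness, $S$ is covered by finitely many open sets $U_k$, each associated with an index $i(k)$ and a continuous selection $f_k$ of $\Phi_{i(k)}$ such that $f_k(\xi)\in\Pi_{i(k)}(\xi)$ on $U_k$.

Let $\lambda_k\ge0$ be continuous on $C$ and positive exactly on $U_k$. Put $\mu_i:=\sum_{i(k)=i}\lambda_k$ and $\mu:=\min_S\max_i\mu_i>0$. The maps
$$\frac{(\mu-\mu_i)^+h_i+\sum_{i(k)=i}\lambda_kf_k}{\max\{\mu,\mu_i\}}$$
are continuous selections of the $\Phi_i$. Their product has a fixed point $\xi$, which lies in $S$. For an index $i$ with $\mu_i(\xi)\ge\mu$ we obtain $\xi_i\in\Pi_i(\xi)$, a contradiction. □

## 3 The proof of Theorem 1.1

By (ii), each $P_i$ has open graph and convex values, and $x_i\notin P_i(x)$. The set of equilibria is closed by (iii) and (vi), and it lies in $D$ by (vii). It remains to prove that it is nonempty.

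We shall restrict each player outside $R$ to convex combinations of finitely many continuous selections of his constraint. The difficulty is that a selection added to improve on one feasible point creates new feasible points, which must be improved on in turn. Steps 2–4 show that finitely many selections are nevertheless enough.

**Step 1.** The dependence graph has no cycle in $I\setminus R$. We may therefore number the players so that $R=\{1,\dots,m\}$ and, for $j>m$, the constraint $F_j$ depends only on
$$x_{<j}:=(x_1,\dots,x_{j-1})\in X_{<j}:=X_1\times\dots\times X_{j-1}.$$
For $j>m$ we regard $F_j$ as defined on $X_{<j}$, and $\Gamma_j$ as a subset of $X_{<j}\times K_j$. By (iii), (v) and Michael's theorem, we can fix a continuous selection $b_j$ of $F_j$.

A *menu* is a family $\mathcal G=(\mathcal G_j)_{j>m}$, where $\mathcal G_j$ is a finite, possibly empty, set of continuous selections of $F_j$. Unions of menus are taken componentwise. Put
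$$H_j(z):=\operatorname{co}(K_j\cup\{b_j(z)\}),\qquad H_j^{\mathcal G}(z):=\operatorname{co}\big(H_j(z)\cup\{g(z):g\in\mathcal G_j\}\big),$$
$$W(\mathcal G):=\{x\in X:g(x_{<j})\in P_j(x)\text{ for some }j>m\text{ and }g\in\mathcal G_j\}.$$
The set $W(\mathcal G)$ is open. The sets $H_j^{\mathcal G}(z)$ are compact and convex, and depend continuously on $z$ in the Hausdorff metric.

Call a continuous selection $g$ of $F_j$ *$\eta$-small* if $d(g(z),H_j(z))\le\eta$ for all $z$. A menu is $\eta$-small if all its members are. We have:

(S1) *If $y\in F_j(z_0)\cap K_j$ and $\eta>0$, there is an $\eta$-small selection $g$ with $g(z_0)=y$.*

Indeed, take a continuous selection $f$ with $f(z_0)=y$, and put $\phi:=(1-\|f-y\|/\eta)^+$ and $g:=\phi f+(1-\phi)b_j$. Then $g$ is within $\eta$ of $\phi y+(1-\phi)b_j\in H_j$.

For $m<i\le N+1$, a nonempty compact set $T\subseteq X_{<i}$ and $\varepsilon\ge0$, define the closed set
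$$\Omega_i(T,\mathcal G,\varepsilon):=\big\{x\in X:d(x_{<i},T)\le\varepsilon,\ \ d(x_j,H_j^{\mathcal G}(x_{<j}))\le\varepsilon\text{ for }i\le j\le N\big\}.$$
We omit the last argument when $\varepsilon=0$. If $x^n\in\Omega_i(T,\mathcal G,\varepsilon_n)$ and $\varepsilon_n\to0$, then extracting subsequences one coordinate after another gives a limit point in $\Omega_i(T,\mathcal G)$. Hence:

(S2) *$\Omega_i(T,\mathcal G)$ is compact, and each of its open neighborhoods contains $\Omega_i(T,\mathcal G,\varepsilon)$ for some $\varepsilon>0$.*

The heart of the proof is the following statement.

**Claim** *Let $m<i\le N+1$, let $T\subseteq X_{<i}$ be nonempty and compact, and let $A\subseteq X$ be closed. Suppose that*
$$\text{for each }x\in A\text{ with }x_{<i}\in T\text{ there is }j\ge i\text{ with }F_j(x_{<j})\cap K_j\cap P_j(x)\ne\emptyset.\tag{2}$$
*Suppose also that either* (β) *holds, or* (α) *holds and $T$ is finite-dimensional. Then, for every menu $\mathcal B$ and every $\eta>0$, there is an $\eta$-small menu $\mathcal G$, with $\mathcal G_j=\emptyset$ for $j<i$, such that*
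$$A\cap\Omega_i(T,\mathcal B\cup\mathcal G)\subseteq W(\mathcal G).\tag{3}$$

**Step 2.** We prove the Claim under (β). Starting from $T_i:=T$, we construct compact sets $T_j\subseteq X_{<j}$ for $i\le j\le N+1$.

Given $T_j$ with $j\le N$, write $\Gamma_j\cap(T_j\times K_j)$ as an increasing union of compact sets $\Gamma_{j,n}$, $n\geq1$. By (S1) and compactness, there is a finite set $\mathcal G_{j,n}$ of $(\eta/n)$-small selections such that each $(z,y)\in\Gamma_{j,n}$ satisfies $\|g(z)-y\|<1/n$ for some $g\in\mathcal G_{j,n}$.

The set $Y_j:=\bigcup_{z\in T_j}H_j^{\mathcal B}(z)$ is compact. For $g\in\mathcal G_{j,n}$, the compact set $g(T_j)$ lies within $\eta/n$ of $Y_j$. So the union of $Y_j$ and all these sets $g(T_j)$ is totally bounded. By (v), its closed convex hull $Y_j'$ is a compact subset of $X_j$. Put $T_{j+1}:=T_j\times Y_j'$.

Let $x\in A\cap T_{N+1}$. By (2) and the openness of the sets $P_j(x)$, there are $j\ge i$, $n\geq1$ and $g\in\mathcal G_{j,n}$ with $g(x_{<j})\in P_j(x)$. This is an open condition on $x$. By compactness, finitely many of these selections form a menu $\mathcal G$ with $A\cap T_{N+1}\subseteq W(\mathcal G)$. Since $\Omega_i(T,\mathcal B\cup\mathcal G)\subseteq T_{N+1}$, we obtain (3).

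**Step 3.** Under (α) we use downward induction on $i$. For $i=N+1$, condition (2) says that $A\cap T=\emptyset$, so the empty menu works. Let $i\le N$ and assume the Claim for $i+1$. In this step we treat a singleton $T=\{t\}$.

Put
$$Y:=F_i(t)\cap K_i,\qquad T':=\{t\}\times H_i^{\mathcal B}(t),\qquad A':=\{x\in A:Y\cap P_i(x)=\emptyset\}.$$
The set $T'$ is compact and finite-dimensional, $A'$ is closed, and (2) holds for $i+1$, $T'$ and $A'$. Let $\mathcal G'$ be an $\eta$-small menu given by the induction hypothesis. The compact set
$$\big(A\cap\Omega_{i+1}(T',\mathcal B\cup\mathcal G')\big)\setminus W(\mathcal G')$$
is disjoint from $A'$. It is therefore covered by the open sets $\{x:y\in P_i(x)\}$, with $y$ in a finite set $Y_0\subseteq Y$.

For each $y\in Y_0$, choose by (S1) an $\eta$-small selection of $F_i$ through $(t,y)$. Add these selections to $\mathcal G'$, and call the result $\mathcal G$. Since $Y_0\subseteq K_i$, we have $H_i^{\mathcal B\cup\mathcal G}(t)=H_i^{\mathcal B}(t)$. Hence
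$$\Omega_i(\{t\},\mathcal B\cup\mathcal G)=\Omega_{i+1}(T',\mathcal B\cup\mathcal G'),$$
and (3) follows.

**Step 4.** We complete the induction step for a general $T$, lying in a subspace that we identify with $\mathbb R^k$. We shall cover $T$ by $k+1$ families of disjoint open sets, as in Ostrand's theorem [12]. Each family is chosen in response to the preceding ones, as in the covering game of [1].

Put $\mathcal B^0:=\mathcal B$ and $\eta_0:=\eta$. Let $l\in\{0,\dots,k\}$, and suppose that $\mathcal B^l$ and $\eta_l>0$ are defined. For each $t\in T$, Step 3 and (S2) give an $\eta_l$-small menu $\mathcal G^{l,t}$, with empty components below $i$, and a number $\varepsilon_{l,t}>0$ such that
$$A\cap\Omega_i(\{t\},\mathcal B^l\cup\mathcal G^{l,t},\varepsilon_{l,t})\subseteq W(\mathcal G^{l,t}).\tag{4}$$
Here (S2) is applied to the open set $(X\setminus A)\cup W(\mathcal G^{l,t})$.

For a rational $\rho_l>0$, put $\Lambda_l:=l\sqrt2+\rho_l\mathbb Z$. The nonempty intersections of $T$ with the components of $(\mathbb R\setminus\Lambda_l)^k$ will be called the *cells of level $l$*. They are finitely many, pairwise disjoint and open in $T$. By the Lebesgue number lemma, we can take $\rho_l$ so small that each such cell $U$ lies in the ball with center $t_U$ and radius $\varepsilon_{l,t_U}$, for some $t_U\in T$. Write $\varepsilon_U:=\varepsilon_{l,t_U}$ and $\mathcal G^U:=\mathcal G^{l,t_U}$. With $U$ ranging over the cells of level $l$, put
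$$\mathcal B^{l+1}:=\mathcal B^l\cup\bigcup_U\mathcal G^U,\qquad\eta_{l+1}:=\min\{\eta_l,\min_U\varepsilon_U\}.$$

We regard cells of different levels as distinct. The $k+1$ sets $\Lambda_l$ are pairwise disjoint, so the $k$ coordinates of a point cannot meet all of them. Thus the cells cover $T$. Choose continuous functions $\chi_U\ge0$ on $T$, positive exactly on $U$. By Tietze's theorem, extend $\chi_U/\max_{U'}\chi_{U'}$ to a continuous function $\phi_U:X_{<i}\to[0,1]$.

For $j\ge i$, let $\mathcal G_j$ consist of the selections
$$g^U(z):=\phi_U(z_{<i})\,g(z)+(1-\phi_U(z_{<i}))\,b_j(z)\qquad(z\in X_{<j}),$$
where $U$ is a cell and $g\in\mathcal G_j^U$. If $U$ has level $l$, then $g^U$ is $\eta_l$-small. In particular, $\mathcal G$ is $\eta$-small.

To prove (3), let $x\in A\cap\Omega_i(T,\mathcal B\cup\mathcal G)$. Choose a cell $U$ with $\phi_U(x_{<i})=1$, and let $l$ be its level. Then $x_{<i}\in U$, so $\|x_{<i}-t_U\|\le\varepsilon_U$. Fix $j\ge i$ and put $H:=H_j^{\mathcal B^l\cup\mathcal G^U}(x_{<j})$. This set contains $H_j^{\mathcal B}(x_{<j})$. For a member $g^{U'}$ of $\mathcal G_j$ there are three cases.

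- If $U'=U$, or $U'$ has level less than $l$, then $g^{U'}(x_{<j})\in H$.
- If $U'\ne U$ has level $l$, then $\phi_{U'}(x_{<i})=0$, so $g^{U'}(x_{<j})=b_j(x_{<j})\in H$.
- If $U'$ has level greater than $l$, then $d(g^{U'}(x_{<j}),H)\le\eta_{l+1}\le\varepsilon_U$.

By convexity, $d(x_j,H)\le\varepsilon_U$. As this holds for all $j\ge i$, inclusion (4) gives $x\in W(\mathcal G^U)$. Since $\phi_U(x_{<i})=1$, it follows that $x\in W(\mathcal G)$. The Claim is proved.

**Step 5.** Suppose now that there is no equilibrium. For each $a\in\Delta\cap D$, choose a player $i$ and a point $y\in F_i(a_{-i})\cap P_i(a)$.

If $i\le m$, apply Proposition 2.2 with $Z=\{a_{-i}\}$ and $K=\{y\}$. It gives a finite-dimensional compact convex set $C^a\subseteq X_i$ such that $F_i(x_{-i})\cap C^a\cap P_i(x)\ne\emptyset$ for all $x$ near $a$. If $i>m$, a continuous selection $f^a$ of $F_i$ through $(a_{<i},y)$ satisfies $f^a(x_{<i})\in P_i(x)$ for all $x$ near $a$.

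Finitely many of these neighborhoods cover $\Delta\cap D$. Let $\mathcal B$ be the menu formed by the corresponding selections. For $i\le m$, let $L_i$ be the convex hull of $K_i$ and the corresponding sets $C^a$ belonging to player $i$. Each $L_i$ is nonempty, compact and convex, and it is finite-dimensional under (α). Taking (vii) into account, every $x\in\Delta$ satisfies at least one of the following:
$$\begin{aligned}&F_i(x_{-i})\cap L_i\cap P_i(x)\ne\emptyset\ \text{ for some }i\le m;\\&x\in W(\mathcal B);\\&F_j(x_{<j})\cap K_j\cap P_j(x)\ne\emptyset\ \text{ for some }j>m.\end{aligned}\tag{5}$$

Put $L:=\prod_{i\le m}L_i$. For $i\le m$, let $O_i$ be the neighborhood that Proposition 2.2 assigns to the projection of $\Omega_{m+1}(L,\mathcal B)$ on $X_{-i}$. By (S2), there is $\eta>0$ such that
$$\Omega^*:=\Omega_{m+1}(L,\mathcal B,\eta)\subseteq\{x\in X:x_{-i}\in O_i\text{ for all }i\le m\}.$$
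For this $\eta$ and $K=L_i$, Proposition 2.2 gives sets $C_i$ and multifunctions $G_i:O_i\to2^{C_i}$. The values of $G_i$ are nonempty by (iv). Put $T:=\prod_{i\le m}C_i$ and
$$A:=\{x\in(\Delta\cap\Omega^*)\setminus W(\mathcal B):G_i(x_{-i})\cap P_i(x)=\emptyset\text{ for all }i\le m\}.$$
The set $A$ is closed, and its points satisfy the last alternative in (5). The set $T$ is compact, and finite-dimensional under (α). The Claim gives an $\eta$-small menu $\mathcal G$ with
$$A\cap\Omega_{m+1}(T,\mathcal B\cup\mathcal G)\subseteq W(\mathcal G).\tag{6}$$
Since $T$ lies within $\eta$ of $L$ and $\mathcal G$ is $\eta$-small, we also have
$$\Omega_{m+1}(T,\mathcal B\cup\mathcal G)\subseteq\Omega^*.\tag{7}$$

**Step 6.** For $j>m$, let $C_j$ be the simplex of probability vectors on the finite set $\{b_j\}\cup\mathcal B_j\cup\mathcal G_j$. Put $C:=\prod_{i\in I}C_i$. For $\xi\in C$, define $x=\pi(\xi)\in X$ recursively by
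$$x_i:=\xi_i\quad(i\le m),\qquad x_j:=\sum_g\xi_j(g)\,g(x_{<j})\quad(j>m).$$
The map $\pi$ is continuous and takes values in $\Omega_{m+1}(T,\mathcal B\cup\mathcal G)$. Moreover, $x_j\in F_j(x_{<j})$ for $j>m$.

Still writing $x=\pi(\xi)$, put $\Phi_i(\xi):=G_i(x_{-i})$ and $\Pi_i(\xi):=C_i\cap P_i(x)$ for $i\le m$. This is meaningful by (7). For $j>m$, put
$$\Phi_j(\xi):=C_j,\qquad\Pi_j(\xi):=\Big\{\sigma\in C_j:\sum_g\sigma(g)\,g(x_{<j})\in P_j(x)\Big\}.$$
These multifunctions satisfy the assumptions of Proposition 2.3, and the closed set $S:=\pi^{-1}(\Delta)$ contains all fixed points of $\prod_i\Phi_i$. Let $\xi\in S$ be the point given by that proposition.

Then $x=\pi(\xi)$ lies in $\Delta\cap\Omega^*$, and $G_i(x_{-i})\cap P_i(x)=\emptyset$ for $i\le m$. For $j>m$, no vertex of $C_j$ belongs to $\Pi_j(\xi)$, so $x\notin W(\mathcal B)\cup W(\mathcal G)$. Thus $x\in A$, and we have contradicted (6). □

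## 4 Final remarks

Below, $c_0$ is the space of real null sequences with the supremum norm. All utilities in the examples are linear.

**(a) The feedback condition is exact.** *Let a loopless directed graph on $I$ have a directed cycle disjoint from $R$. Then there is a game without equilibria whose dependence graph is that cycle, and which satisfies* (i)–(vii), (α) *and* (β).

Give the players outside the cycle singleton strategy sets, with $F_i\equiv K_i=X_i$. Index the others cyclically. Following Dieudonné [9], define a continuous map $\varphi:c_0\to c_0$ by $\varphi(w)_n:=\sqrt{|w_n|}+1/n$. For $i$ on the cycle, let $X_i:=[0,1]\times c_0$, write $x_i=(s_i,w_i)$, and put
$$p_i(x):=s_i,\qquad F_i(x_{-i}):=\{(\sigma,\sigma\varphi(w_{i-1})):0\le\sigma\le1\}.$$
Feasibility means that $w_i=s_i\varphi(w_{i-1})$ along the cycle.

Suppose that $c:=\min_is_i>0$ at a feasible point. Then $a_n:=\min_i(w_i)_n$ is positive and satisfies $a_n\ge c\sqrt{a_n}$. So $a_n\ge c^2$ for all $n$, which is impossible in $c_0$. Hence at each feasible point some $s_j$ vanishes, and player $j$ can improve.

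When $s_j=0$, we have $w_j=0$, and the other $w_i$ are continuous functions of the numbers $s_i$. Thus $\Delta$ is compact, and the assumptions hold with $D=\Delta$ and $K_i=\{0\}$ on the cycle. The constraints here are even Hausdorff continuous with compact values.

**(b) Lower semicontinuity does not suffice in the theorem of [8].** For $c>0$ and $w\in c_0$, put
$$\nu(c,w):=\max_{n\ge1}\ n\min\{1,(2|w_n|/c-1)^+\}.$$
Locally only finitely many terms are nonzero, so $\nu$ is continuous. Also, $|w_n|\ge c$ implies $\nu(c,w)\ge n$. For $v\in c_0$, $\rho\ge1$ and $k=\lfloor\rho\rfloor$, put $v[\rho]:=(k+1-\rho)v_k+(\rho-k)v_{k+1}$.

Let $X_1=X_2:=[0,1]\times c_0$ and $X_3:=[-1,1]$. Write the strategies as $(s_1,w_1)$, $(s_2,w_2)$ and $t$, and let the utilities be $s_1$, $s_2$ and $t$. Put $\Psi(t,w):=X_1$ for $t\le0$. For $t>0$, put
$$\Psi(t,w):=\{(\sigma,v)\in X_1:v[\rho(t,w)]\ge2t\sigma\},\qquad\rho(t,w):=\nu(t,w)+1+1/t.$$
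The constraints are
$$F_1:=\Psi(t,w_2),\qquad F_2:=\Psi(t,w_1),\qquad F_3:=[-1,\min\{s_1,s_2\}-\tfrac12].$$
Their values are closed and convex and have nonempty interior. They meet the segments $K_1=K_2:=[0,1]\times\{0\}$ and $K_3:=X_3$, respectively.

Clearly $F_3$ is l.s.c. To see that $\Psi$ is l.s.c., let $(\sigma,v)\in\Psi(t,w)$ and $(t',w')\to(t,w)$. Only $t'>0$ needs attention. Add $(2t'\sigma-v[\rho(t',w')])^+$ to the two coordinates of $v$ involved. This gives a point of $\Psi(t',w')$. The added amount tends to zero: by continuity if $t>0$, and because $\rho(t',w')\to\infty$ if $t=0$.

At a feasible point with $t>0$ we would have $s_1,s_2>1/2$. The first constraint would then give $\nu(t,w_1)>\nu(t,w_2)$, and the second would give the reverse inequality. Hence
$$\Delta=\{x:t\le\min\{0,s_1-\tfrac12,s_2-\tfrac12\}\},$$
which is closed. At a point of $\Delta$, player $i\in\{1,2\}$ improves by choosing $(1,0)\in K_i$ if $s_i<1$. If $s_1=s_2=1$, player 3 improves by choosing $1/2$.

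So there is no equilibrium, although every assumption of [8, Theorem 1.1] holds except that $F_1$ and $F_2$ are only l.s.c. We do not know whether such an example exists with two players in Banach spaces.

**(c) Assumption (viii) cannot be omitted.** Let $X_1:=c_0\times\mathbb R$, with elements $(t,h)$. Let $X_2:=\mathbb R\times c_0(c_0)$, with elements $(s,w)$, where $w=(w^n)_{n\ge1}$ is a norm-null sequence in $c_0$. Put $p_1:=-h$, $p_2:=-s$ and $R:=\{1\}$. Define a continuous map $\psi:X_2\to c_0$ by
$$\psi_n(s,w):=\min\Big\{2^{-n},\ (s-\tfrac12+2^{-n})^+,\ \frac1{1+\nu(2^{-2n-1},w^n)}\Big\}.$$
For $\tau>0$, let $\zeta(\tau):=(\min\{1,1/(k\tau)\})_{k\geq1}\in c_0$. Let $a_n(\tau)\in X_2$ have $w^n=2^{-n}\zeta(\tau)$ and all other components zero, and let $b:=(1,0)\in X_2$. Writing $\tau_n:=t_n-h$, put
$$F_1(s,w):=\{(t,h):\|t-\psi(s,w)\|\le h\},\qquad F_2(t,h):=\overline{\operatorname{co}}\big(\{b\}\cup\{a_n(\tau_n):\tau_n>0\}\big),$$
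$$K_1:=\{(t,0):0\le t_n\le2^{-n}\text{ for all }n\},\qquad K_2:=\operatorname{co}\{0,b\}.$$

The multifunction $F_1$ is a continuous translate of a closed convex cone with interior points, and its vertex lies in $K_1$. The multifunction $F_2$ is l.s.c., being the closed convex hull of continuous maps defined on open sets. Thus (i)–(v) hold. The points of $F_2(t,h)$ are the sums
$$sb+\sum_{\tau_n>0}\lambda_na_n(\tau_n),\qquad s,\lambda_n\ge0,\quad s+\sum\lambda_n\le1,\tag{8}$$
where equality is required in the last condition if only finitely many $\tau_n$ are positive. We put $\lambda_n:=0$ when $\tau_n\le0$.

At a feasible point, $\tau_n\le\psi_n(s,w)$. If $\lambda_n\ge2^{-n-1}$, then the coordinate of $w^n$ with index $k=\lfloor1/\tau_n\rfloor$ is at least $2^{-2n-1}$. This gives $\psi_n\le1/(1+k)<\tau_n$, a contradiction. Hence $\sum\lambda_n\le1/2$. If $s<1/2$, only finitely many $\psi_n$ are positive, and equality in (8) is required but impossible. Therefore $s\ge1/2$ on $\Delta$.

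To prove (vi), consider a convergent sequence in $\Delta$. Its limit satisfies $s\ge1/2$ and the first constraint. Passing to a subsequence, we may assume that each coefficient in (8) converges, say to $\lambda_n$. If the limit has $\tau_n\le0$, then $\lambda_n=0$, since otherwise every coordinate of $w^n$ would equal $2^{-n}\lambda_n>0$. So the limit has the form (8), with $s+\sum\lambda_n\le1$. There are two cases.

- If $h=0$, then $\tau_n=\psi_n(s,w)>0$ for all $n$, and equality is not required.
- If $h>0$, then along a tail of the sequence all positive $\tau_n$ have indices in one finite set, and equality passes to the limit.

Thus $\Delta$ is closed.

Finally, at a feasible point with $h>0$, player 1 improves by choosing $(\psi(s,w),0)\in K_1$. If $h=0$, all $\tau_n$ are positive, and player 2 improves by choosing $0\in K_2$. So (vii) holds, and there is no equilibrium.

**(d) Non-ordered preferences.** The proof uses the utilities only through the three properties of $P_i$ listed at the start of Sect. 3. Theorem 1.1 therefore holds for arbitrary preference multifunctions $P_i:X\to2^{X_i}$ with open graph and convex values such that $x_i\notin P_i(x)$ for all $x$.
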